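# Exact Identifiability Conditions for Blind Sensor Calibration with Known Dynamics and Unknown Noise in Gaussian and Sub-Gaussian Models

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study when the distribution of a sensor's readings determines its gain and offset, given that the signal follows a known dynamic model whose additive process noise has a known positive definite covariance. Yang, Zhong and Tay gave a sufficient condition that uses three consecutive readings, a known observation noise covariance and a known initial mean. We leave the distributions of the observation noise and the initial state unknown. Suppose that the process noise is Gaussian, that the observation noise has zero mean and is independent over time, and that either the observation noise is Gaussian or the states are sub-Gaussian. We prove, in every dimension, that the gain is identifiable if and only if the transition function is not almost everywhere constant. The offset is then determined exactly up to the translations that commute with this function. Two consecutive readings suffice if their noises have the same distribution, three suffice otherwise, and neither number can be lowered in general. Some non-Gaussian process noises are also covered. For Gaussian noises, the gain remains identifiable under unknown, signal-independent switching among countably many signals. This requires the sensor to dwell with positive probability on known reference signals that have the smallest process noise and whose transition functions are not countably valued.

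*Index Terms*—Blind calibration, identifiability, nonlinear state-space model, deconvolution with unknown noise

## I. INTRODUCTION

The readings of a low-cost sensor differ from the quantity it measures by a gain and an offset. Once a network is deployed, it is rarely practical to expose each sensor to a reference signal, and these parameters must be recovered from the readings themselves. This is the blind calibration problem. A rescaling of the signal can imitate a change of gain, so some knowledge of the signal is indispensable.

In [2], the signals seen across the network lie in a known subspace. The paper [3] gives identifiability conditions under subspace and sparsity constraints, and [4] calibrates sensors that share one signal. Yang, Zhong and Tay [1] use temporal structure instead. Their Proposition 1 states that the gain and offset are identifiable if a sensor observes a signal with known dynamics at three consecutive times. The argument compares the covariance recursions of a linearized filter, and it takes the observation noise covariance, the initial mean and the signal index as given. However, the noise of an uncalibrated sensor is usually as uncertain as its gain. A larger gain and a larger noise both make the readings more variable, and the two effects must be separated.

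Unknown noise has been studied in the deconvolution literature. In [5], a stationary Markov chain is identified under i.i.d. noise of unknown distribution. The chain must have tails lighter than Gaussian, except in dimension one. The paper [6] treats general dependent vectors under the same tail restriction. In [7], Gaussian tails are allowed, but no projection of the signal may have an independent Gaussian summand. Vector signals driven by Gaussian process noise fall outside all three results. The errors-in-variables theorem of [8] concerns a smooth scalar regression with nonvanishing noise characteristic functions, and it excludes the linear Gaussian case. These works do not assume known dynamics, so our results do not contain theirs.

For linear state-space models, [9] shows that a noisy scalar autoregression becomes parameter redundant when its coefficient is zero. In [10], known nonlinear dynamics determine a noise-free observation map up to the symmetries of the dynamics. Our description of the offset ambiguity is an instance of that principle. Recent results on switching systems assume a known noise distribution [11] or an invertible emission map [12].

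In this paper, we retain the known dynamics of [1], but assume knowledge of neither the observation noise distribution nor the initial distribution. We obtain the following results:

- We give necessary and sufficient conditions for identifiability in any dimension, with no smoothness, rank or stationarity condition (Proposition 1). We require independent zero mean noises, regular densities, and any two of the following: Gaussian process noise, Gaussian observation noise, and sub-Gaussian states. Sub-Gaussian states alone suffice for an injective transition function.
- Under the same assumptions, we reduce the three readings of [1] to two when the noise distribution is constant in time. We show that both counts are optimal in their settings, and that Gaussian process noise alone is not enough.
- For Gaussian noises, we identify the gain when the sensor's cluster is unknown and switches at random (Proposition 2). Only finitely many reference signals need known dynamics. They must have the smallest process noise, transition functions that are not countably valued, and positive dwell probabilities.

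The main new tool is Lemma 1. It uses the fact that two candidate gains produce rescaled copies of one transition graph to rule out the Gaussian ambiguity left by the method of [5]–[7].

Section II treats a sensor that stays with one signal, and Section III treats switching. Section IV contains examples and counterexamples, and Section V concludes.

*Notations.* Signals take values in $\mathbb R^d$, functions are Borel, and "a.e." refers to Lebesgue measure. The Fourier transform of $p$ is $\int e^{iu^Tx}p(x)\,dx$. A density is *regular* if it is bounded, and bounded away from zero on compact sets. A vector $X$ is *sub-Gaussian* if $\mathbb E e^{\kappa|X|^2}<\infty$ for some $\kappa>0$. A function is *countably valued* if it takes values in a countable set a.e. Equality in distribution is written $\stackrel{d}{=}$.

## II. PROBLEM FORMULATION AND IDENTIFIABILITY

In this section, we state the model and the main result, establish three lemmas, and then prove the result.

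### A. Model and main result

Our results apply to each sensor separately, so we omit the sensor index. The model of [1] is

$$y(t)=\alpha\,\theta_{s(t)}(t)+\beta+w(t),\tag{1}$$

$$\theta_k(t)=f_k(\theta_k(t-1))+\epsilon_k(t),\tag{2}$$

with gain $\alpha>0$, offset $\beta\in\mathbb R^d$ and signal index $s(t)$. We label $m$ consecutive observation times $1,\dots,m$ and consider two settings:

- $m=2$, where $w(1)$ and $w(2)$ have the same unknown distribution;
- $m=3$, where the unknown distributions of $w(1),w(2),w(3)$ may differ.

A *configuration* consists of $(\alpha,\beta)$ and all other unknowns. Two configurations are *equivalent* if they give $(y(1),\dots,y(m))$ the same distribution. A quantity is *identifiable* if equivalent configurations always agree on it.

**Assumption 1.** We have $s(1)=\dots=s(m)=k$ for a known $k$, which we drop from the notation. The function $f$ is known. The vectors $\theta(1),\epsilon(2),\dots,\epsilon(m),w(1),\dots,w(m)$ are independent, and all noises have zero mean. Each $\epsilon(j)$ has a known covariance $Q(j)\succ0$. The vectors $\theta(1)$ and $\epsilon(j)$ have regular densities, which need not be known.

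If $\theta(1)$ is itself generated by (2) from process noise with a regular density, then its density is regular whatever the distribution of $\theta(0)$.

**Assumption 2.** All configurations belong to one fixed class among the following:

- (a) The process noise and the observation noise are Gaussian.
- (b) The states $\theta(1),\dots,\theta(m)$ are sub-Gaussian and the process noise is Gaussian.
- (c) The states are sub-Gaussian and the observation noise is Gaussian.
- (d) The states are sub-Gaussian, and there is a Borel set $S$ such that $f^{-1}(S)$ has positive measure and $f$ is one-to-one on it.

Class (a) contains the noise model used for inference in [1], and it restricts neither $f$ nor the tails of the states. In classes (b) and (d), the observation noise need not have a density or a variance. The states are sub-Gaussian whenever $\theta(1)$ and the process noise are sub-Gaussian and $|f(x)|\le C(1+|x|)$.

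Let

$$\mathcal G_f=\{b\in\mathbb R^d:\ f(x+b)=f(x)+b\ \text{ for a.e. }x\}.$$

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, in either of the two settings. Then $\alpha$ is identifiable if and only if $f$ is not a.e. constant. In that case, the distribution of $w(2)$ is identifiable, and the configurations equivalent to one with parameters $(\alpha,\beta)$ have exactly the offsets $\beta-\alpha b$ with $b\in\mathcal G_f$. Hence $(\alpha,\beta)$ is identifiable if and only if $f$ is not a.e. constant and $\mathcal G_f=\{0\}$.*

### B. Three lemmas

For random pairs $(X,M)$ and $(X',M')$, write $\Gamma(u,v)=\mathbb E e^{iu^TX+iv^TM}$, and define $\Gamma'$ likewise.

**Lemma 1.** *Let $(X,M)$ and $(X',M')$ take values in $\mathbb R^d\times\mathbb R^n$, where $X$ and $X'$ have bounded densities $p$ and $p'$. For some $c>0$ and vectors $a,b$, let*

$$(\tilde X,\tilde M)=\big((X'-a)/c,\ (M'-b)/c\big).$$

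*Suppose the laws of $(X,M)$ and $(\tilde X,\tilde M)$ are both bounded below by the measure $\rho(x)\,dx\,\delta_{G(x)}(dy)$, where $G$ is a function and $\rho\ge0$ is not a.e. zero. Suppose also that, for every $v$ and a.e. $u$,*

$$|\Gamma'(u,v)|=e^{-H(u)-v^TBv/2}\,|\Gamma(u,v)|,\tag{3}$$

*where $B$ is real symmetric and $H$ is a real function with $H(cu)=c^2H(u)$. Then $B=0$.*

The condition on $H$ holds for every quadratic form. When $c=1$, it holds for every function.

*Proof:* Let $\tilde p$ be the density of $\tilde X$, and let $\tilde\Gamma$ be the characteristic function of $(\tilde X,\tilde M)$. The function $\Gamma(\cdot,v)$ is the Fourier transform of $p(x)\,\mathbb E[e^{iv^TM}\mid X=x]$, whose modulus is at most $p(x)$. By Plancherel's theorem, $\Gamma(\cdot,v)$ is bounded in $L^2$ uniformly in $v$. The same holds for $\Gamma'$ and $\tilde\Gamma$.

Put $q(u,v)=H(u)+v^TBv/2$. From (3) and the scaling of $q$,

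$$e^{-q(u,v)}|\Gamma(u,v)|=|\Gamma'(u,v)|,\qquad e^{q(u,v)/c^2}|\tilde\Gamma(u,v)|=|\Gamma(u/c,v/c)|.$$

Let $\tau=\min(1,c^{-2})$. Since $e^{-\tau q}\le1+e^{-q}$ and $e^{\tau q}\le1+e^{q/c^2}$,

$$\sup_v\big\|e^{-\tau q(\cdot,v)}\Gamma(\cdot,v)\big\|_2<\infty,\qquad \sup_v\big\|e^{\tau q(\cdot,v)}\tilde\Gamma(\cdot,v)\big\|_2<\infty.\tag{4}$$

Fix $r\in\mathbb R^n$ and define

$$J(v)=(2\pi)^{-d}\int\Gamma(u,v)\,\overline{\tilde\Gamma(u,v+r)}\,du.$$

The difference $q(u,v)-q(u,v+r)=-v^TBr-r^TBr/2$ does not depend on $u$. Applying the Cauchy–Schwarz inequality, with and without the weights in (4), gives

$$|J(v)|\le C_r\min\big(1,\ e^{-\tau v^TBr}\big).\tag{5}$$

Let $K_x$ and $\tilde K_x$ be the conditional laws of $M$ given $X=x$ and of $\tilde M$ given $\tilde X=x$. Define the finite measure $\Lambda=\int p(x)\tilde p(x)\,K_x\otimes\tilde K_x\,dx$. Parseval's identity gives

$$J(v)=\int e^{iv^T(y-\tilde y)-ir^T\tilde y}\,\Lambda(dy,d\tilde y).$$

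We isolate the diagonal by averaging over $v$, as in Wiener's theorem on atoms [13]. If $V_\lambda\sim\mathcal N(\lambda^2Br,\lambda^2I)$, dominated convergence yields

$$\lim_{\lambda\to\infty}\mathbb E J(V_\lambda)=\int_{\{y=\tilde y\}}e^{-ir^Ty}\,d\Lambda.\tag{6}$$

The diagonal has $\Lambda$-measure at least $\int\rho^2>0$, so (6) is nonzero for all small $r$. If $Br\ne0$, however, then $V_\lambda^TBr\to+\infty$ in probability, and (5) makes the limit zero. Thus $Br=0$ for all small $r$. ∎

The next lemma is the zero-matching argument of Gassiat, Le Corff and Lehéricy [5], [6], also used in [7]. We prove the version that we need.

**Lemma 2.** *Let $(X,M)$ and $(X',M')$ be sub-Gaussian vectors in $\mathbb R^{2d}$ with equal means. Suppose that, near the origin,*

$$\Gamma'(u,v)\Gamma(u,0)\Gamma(0,v)=\Gamma(u,v)\Gamma'(u,0)\Gamma'(0,v).\tag{7}$$

*If neither $\Gamma(\cdot,v)$ nor $\Gamma'(\cdot,v)$ vanishes identically for any $v\in\mathbb C^d$, then*

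$$\Gamma'(0,v)=e^{-v^TBv/2}\,\Gamma(0,v),\qquad B=\operatorname{Cov}M'-\operatorname{Cov}M.$$

*Proof:* Both characteristic functions are entire of order at most 2, so (7) holds on $\mathbb C^{2d}$. Given $v_0$, choose $u_0$ at which $\Gamma(\cdot,v_0)$, $\Gamma'(\cdot,v_0)$, $\Gamma(\cdot,0)$ and $\Gamma'(\cdot,0)$ are all nonzero. Taking $u=u_0$ in (7) shows that $\Gamma'(0,v)/\Gamma(0,v)$ extends holomorphically, without zeros, near $v_0$. This ratio therefore equals $e^{P(v)}$, with $P$ entire and $P(0)=0$.

By Hadamard's theorem [14, Ch. 5], two entire functions of one variable that have order at most 2 and the same zeros, with multiplicity, differ by the exponential of a polynomial of degree at most 2. So $P$ has degree at most 2 on every complex line through the origin, and hence on $\mathbb C^d$. Its coefficients are given by the first two cumulants. ∎

**Lemma 3.** *Let $X$ and $X'$ have regular densities $p$ and $p'$, with $\mathbb E|X|^6<\infty$. Let $M=F(X)$ and $M'=F'(X')$, where $F'(cx+a)=cF(x)+a$ for some $c>0$ and $a\in\mathbb R^d$. If*

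$$\Gamma'(u,v)=e^{-u^TDu/2}\,\Gamma(u,v)\quad\text{for all }u,v,\tag{8}$$

*where $D$ is real symmetric and possibly indefinite, then $F'=F$ a.e.*

*Proof:* We first show that $F$ is invariant under translations in the range of $D$. Fix $\eta\in\mathbb R^d$ and a Borel set $S$. Put

$$E=F^{-1}(S),\qquad q(u)=u^TDu/2,\qquad L(u)=\eta^TDu.$$

Let $\tilde p$ be the density of $(X'-a)/c$. Let $A$ and $\tilde A$ be the Fourier transforms of $p\mathbf 1_E$ and $\tilde p\mathbf 1_{E^c}$, both of which lie in $L^2$.

By (8) and uniqueness of Fourier transforms in $v$, every Borel set $T$ satisfies

$$\mathbb E\big[e^{iu^TX'}\mathbf 1_T(M')\big]=e^{-q(u)}\,\mathbb E\big[e^{iu^TX}\mathbf 1_T(M)\big].$$

Taking $T=S$ and $T=cS^c+a$, respectively, we obtain

$$e^{-q}A\in L^2,\qquad e^{q/c^2}\tilde A\in L^2.\tag{9}$$

For large $N$, split $\{L\ge N\}$ into $\Omega_1$, where $q>\sqrt N$, and $\Omega_2$, where $q\le\sqrt N$. By (9), $\|\tilde A\|_{L^2(\Omega_1)}=O(e^{-\sqrt N/c^2})$.

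Now let $\tau=3/\sqrt N$. For $u\in\Omega_2$ and $j=1,2,3$,

$$q(u-j\tau\eta)=q(u)-j\tau L(u)+j^2\tau^2q(\eta)\le-\sqrt N.$$

Hence $\|A(\cdot-j\tau\eta)\|_{L^2(\Omega_2)}=O(e^{-\sqrt N})$ by (9). The third difference

$$\sum_{j=0}^3(-1)^j\binom3jA(u-j\tau\eta)$$

is the Fourier transform of $(1-e^{-i\tau\eta^Tx})^3p\mathbf 1_E$. Its $L^2$ norm is $O(\tau^3)$, because $\int|x|^6p^2<\infty$. It follows that $\|A\|_{L^2(\Omega_2)}=O(N^{-3/2})$.

Applying the Cauchy–Schwarz inequality on each set, and repeating the argument with $-\eta$, we get

$$\int_{\{|L|\ge N\}}|A\tilde A|\,du=O(N^{-3/2}).$$

Thus $\int|L|\,|A\tilde A|\,du<\infty$, and the function

$$\gamma(\lambda)=\int(p\mathbf 1_E)(x)\,(\tilde p\mathbf 1_{E^c})(x+\lambda D\eta)\,dx=(2\pi)^{-d}\int A\,\overline{\tilde A}\,e^{i\lambda L}\,du$$

is differentiable. Since $\gamma\ge0$ and $\gamma(0)=0$, we have $\gamma(\lambda)=o(|\lambda|)$.

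We now use a standard test for constancy (cf. [15]). Both densities are locally bounded below. Using $\gamma(\lambda)$ and $\gamma(-\lambda)$, we find that every ball $U$ satisfies

$$\omega_U(\lambda):=\int_U|\mathbf 1_E(x+\lambda D\eta)-\mathbf 1_E(x)|\,dx=o(|\lambda|).$$

For a fixed larger ball $U'$, telescoping gives $\omega_U(1)\le n\,\omega_{U'}(1/n)\to0$. Letting $S$ range over the rational boxes shows that $F(x+D\eta)=F(x)$ a.e. The function $F'$ inherits this invariance.

Finally, write $D=D_+-D_-$ in terms of its positive and negative parts. Let $\xi_\pm\sim\mathcal N(0,D_\pm)$ be independent of $X$ and $X'$. These vectors lie in the range of $D$, so (8) and the invariance give

$$\big(X'+\xi_-,\ F'(X'+\xi_-)\big)\stackrel d=\big(X+\xi_+,\ F(X+\xi_+)\big).$$

The common law is carried by both graphs, and its first marginal has a positive density. Hence $F'=F$ a.e. ∎

### C. Proof of Proposition 1

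Suppose $f$ is not a.e. constant. Take two equivalent configurations and mark the second with primes. We may assume that $\delta:=\alpha'^2-\alpha^2\ge0$. Define

$$X_j=\alpha\theta(j)+\beta,\qquad F(x)=\alpha f\big((x-\beta)/\alpha\big)+\beta.$$

Then $X_j$ has a regular density, $X_{j+1}=F(X_j)+\alpha\epsilon(j+1)$, and

$$F'(cx+a)=cF(x)+a,\qquad c=\alpha'/\alpha,\quad a=\beta'-c\beta.\tag{10}$$

Let $\Gamma_j$, $\varphi_j$, $e_j$ and $g_j$ be the characteristic functions of $(X_j,F(X_j))$, $X_j$, $\alpha\epsilon(j)$ and $w(j)$. For $j<m$, equivalence gives

$$\Gamma_j(u,v)g_j(u)e_{j+1}(v)g_{j+1}(v)=\Gamma'_j(u,v)g'_j(u)e'_{j+1}(v)g'_{j+1}(v).\tag{11}$$

*Step 1: Reduction to Gaussian factors.* We claim that there are symmetric matrices $B_j$ and functions $h_j$, finite and nonzero a.e., such that for $j<m$,

$$\Gamma'_j(u,v)=h_j(u)\,e^{-v^TB_jv/2}\,\Gamma_j(u,v)\tag{12}$$

for all $v$ and a.e. $u$, and such that

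$$h_{m-1}(u)=h_2(u)=e^{-u^TDu/2},\qquad D=B_1+\delta Q(2).\tag{13}$$

In class (a), let $R(j)$ be the covariance of $w(j)$. The claim follows from (11) with $h_j=g_j/g'_j$ and $B_j=R(j+1)-R'(j+1)-\delta Q(j+1)$.

In classes (b)–(d), the vector $F(X_j)=\mathbb E[X_{j+1}\mid X_j]$ is sub-Gaussian by Jensen's inequality. The mean of $(X_j,F(X_j))$ equals that of $(y(j),y(j+1))$, so it is the same in both configurations. Dividing (11) by its restrictions to $u=0$ and $v=0$ gives (7) near the origin.

For complex $v$, the function $\Gamma_j(\cdot,v)$ is the Fourier transform of $e^{iv^TF}$ times a positive density, so it does not vanish identically. The same is true of $\Gamma'_j(\cdot,v)$. Lemma 2 and (7) now give (12) with

$$h_j=\varphi'_j/\varphi_j,\qquad B_j=\operatorname{Cov}F'(X'_j)-\operatorname{Cov}F(X_j).$$

We use this definition of $h_j$ for $j=m$ as well. Near the origin, $h_j=g_j/g'_j$. When $m=2$, analytic continuation therefore gives $h_1=h_2$. It remains to show that $h_2$ has the form in (13).

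- In class (b), use $\varphi_2=\Gamma_1(0,\cdot)\,e_2$ and Lemma 2.
- In class (c), use $h_2=g_2/g'_2$.
- In class (d), apply Lemma 2 to the pair with index $m-1$, with its two components exchanged.

In the last case we must check that $\Gamma_{m-1}(u,\cdot)\not\equiv0$ for complex $u$. This function is the Fourier transform of the image under $F$ of $e^{iu^Tx}p(x)\,dx$, where $p$ is the density of $X_{m-1}$. The map $F$ is one-to-one on $U=F^{-1}(\alpha S+\beta)$, which has positive measure. For Borel $V\subset U$, we have $F^{-1}(F(V))=V$, and $F(V)$ is Borel because injective Borel images of Borel sets are Borel [16, Th. 15.1]. If the image measure vanished, then $\int_Ve^{iu^Tx}p(x)\,dx$ would vanish for all such $V$, which is impossible. The same argument applies to $\Gamma'_{m-1}$.

In all three classes, differentiating twice at the origin gives $D=\operatorname{Cov}X'_2-\operatorname{Cov}X_2=B_1+\delta Q(2)$. This proves the claim.

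*Step 2: The last pair.* By (10), the rescaled pair $\big((X'_j-a)/c,\ (F'(X'_j)-a)/c\big)$ lies on the graph of $F$. For $j=m-1$, (12) and (13) allow us to apply Lemma 1 with $G=F$ and with $\rho$ the minimum of the two densities. Hence $B_{m-1}=0$, and by continuity,

$$\Gamma'_{m-1}(u,v)=e^{-u^TDu/2}\,\Gamma_{m-1}(u,v)\quad\text{for all }u,v.\tag{14}$$

*Step 3: The first pair.* We show that $B_1=0$. For $m=2$, this is Step 2. For $m=3$ in class (a), $-\log h_1$ is a quadratic form, and the argument of Step 2 applies to $j=1$.

For $m=3$ in classes (b)–(d), Lemma 3 and (14) give $F'=F$ a.e. The pairs $(X_1,F(X_1))$ and $(X'_1,F'(X'_1))$ then lie on the same graph without rescaling. Lemma 1 applies with $c=1$, $a=b=0$ and $H=-\log|h_1|$, and gives $B_1=0$.

*Step 4: The gain.* By (13), $D=\delta Q(2)$. If $\delta>0$, then $D\succ0$. With an independent $\xi\sim\mathcal N(0,D)$, equation (14) says that

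$$\big(X'_{m-1},F'(X'_{m-1})\big)\stackrel d=\big(X_{m-1}+\xi,F(X_{m-1})\big).$$

Thus $F(X_{m-1})=F'(X_{m-1}+\xi)$ almost surely. The vector $(X_{m-1},X_{m-1}+\xi)$ has a positive density on $\mathbb R^{2d}$, so $F(x)=F'(x')$ for a.e. $(x,x')$. This makes $F$ a.e. constant, a contradiction. Hence $\alpha'=\alpha$ and $D=0$.

*Step 5: The offset and the noise.* With $D=0$, (14) gives $F'=F$ a.e. Since $\alpha'=\alpha$, this is the statement that $(\beta-\beta')/\alpha\in\mathcal G_f$.

Conversely, let $b\in\mathcal G_f$. The states $\theta(j)+b$ satisfy (2) almost surely within the window and remain in the same class. With offset $\beta-\alpha b$, they produce the same readings.

In class (a), $D=0$ means $R(2)=R'(2)$. In the other classes it means $\varphi'_2=\varphi_2$. This entire function is nonzero on a dense subset of $\mathbb R^d$, so $\varphi_2g_2=\varphi_2g'_2$ implies $g_2=g'_2$.

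*Step 6: Constant dynamics.* Suppose $f=f_0$ a.e., which cannot occur in class (d). Take Gaussian noises with $R(j)\succ0$ and $R(1)=R(2)$, and let $\theta(1)\sim\mathcal N(f_0,Q(2))$. For $\alpha'$ close to $\alpha$, set

$$\beta'=\beta+(\alpha-\alpha')f_0,\qquad R'(j)=R(j)-\delta Q(j)\ \ (j\ge2),\qquad R'(1)=R'(2).$$

The two configurations are equivalent and belong to each of the classes (a)–(c). So $\alpha$ is not identifiable. ∎

If the mean of one state in the window exists and is known, then $\beta=\mathbb Ey(j)-\alpha\mathbb E\theta(j)$, and no offset ambiguity remains.

The density and tail conditions above do not appear in [1, Proposition 1]. They are needed here because the distributions are unknown. When all distributions are known, one reading already suffices. Indeed, the characteristic function $\varphi$ of the state then satisfies $|\varphi(\alpha u)|=|\varphi(\alpha'u)|$ near the origin. If $\alpha\ne\alpha'$, iteration gives $|\varphi|=1$ there, so the state would be deterministic.

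## III. IDENTIFIABILITY WHEN SENSORS SWITCH CLUSTERS

In this section, we do not know which signal the sensor observes, or whether it stays with one signal throughout the window. The inference algorithms of [1] are designed for this situation.

**Assumption 3.** There are finitely or countably many signals, and (2) holds at times $1,\dots,m$. The noises $\epsilon_l(j)$ and $w(j)$ are zero mean Gaussian. These noises, the family $(\theta_l(0))_l$ and the sequence $(s(1),\dots,s(m))$ are mutually independent. The laws of the last two and the covariances $R(j)$ of $w(j)$ are unknown. There is a known finite nonempty set $\mathcal K$ of reference signals such that:

- (i) For $k\in\mathcal K$, the function $f_k$ and the covariances $Q_k(j)\succ0$ are known, and $f_k$ is not countably valued.
- (ii) For $k\in\mathcal K$ and $j<m$, we have $\mathbb P(s(j)=s(j+1)=k)>0$.
- (iii) For every $l$ and $j$, there is a $k\in\mathcal K$ with $Q_l(j)\succeq Q_k(j)$.

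For $l\notin\mathcal K$, both $f_l$ and $Q_l(j)$ may be unknown. If all signals have the same process noise covariance, a single reference signal is enough. In the sticky $K$-signal model of [1, Sec. III], conditions (ii) and (iii) hold with $\mathcal K=\{1,\dots,K\}$. A non-constant locally Lipschitz function is never countably valued.

**Proposition 2.** *Suppose Assumption 3 holds, in either of the two settings. Then $\alpha$ and $R(2)$ are identifiable.*

*Suppose in addition that every $f_l$ is known and that $Q_l(m)$ does not depend on $l$. For equivalent configurations, let $b=(\beta-\beta')/\alpha$. Then for each $k\in\mathcal K$ there is an $l$ such that*

$$f_l(x+b)=f_k(x)+b\quad\text{on a set of positive measure.}\tag{15}$$

*Proof:* We begin with two observations. For a function $G$, let $U_G$ be the set of $x$ for which $G^{-1}(G(x))$ is Lebesgue null. Only countably many level sets have positive measure, so $U_G$ has positive measure exactly when $G$ is not countably valued. By Fubini's theorem, the graph of $G$ over $U_G$ is null for $\mathrm{Leb}\otimes\mu$, whatever the probability measure $\mu$.

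Next, let $k\in\mathcal K$. We have $f_k(x)\ne f_k(x')$ for a.e. pair of points in $U_{f_k}$. By Fubini's theorem again, the same holds for $e^Tf_k$ for almost every unit vector $e$. For such $e$, the function $e^Tf_k$ is not countably valued.

Take equivalent configurations with $\delta=\alpha'^2-\alpha^2\ge0$, and let $c$ and $a$ be as in (10). Put

$$z(j)=\theta_{s(j)}(j),\qquad X_j=\alpha z(j)+\beta,\qquad D_j=R(j)-R'(j).$$

By (iii), $X_j$ has a bounded density. Define $F_k$ from $f_k$ as in Section II-C.

Fix $j<m$ and a unit vector $e$. Let $k\in\mathcal K$ minimize $e^TQ_k(j+1)e$, and call the minimum $\sigma_j^2(e)>0$. With $l=s(j+1)$ and an independent standard normal $\zeta$, define

$$M=e^T\big(\alpha f_l(\theta_l(j))+\beta\big)+\alpha\big(e^TQ_l(j+1)e-\sigma_j^2(e)\big)^{1/2}\zeta.$$

The square root is real by (iii). If $\Gamma$ is the characteristic function of $(X_j,M)$, then that of $(X_j,e^TX_{j+1})$ is $\Gamma(u,v)\exp(-\alpha^2\sigma_j^2(e)v^2/2)$. Equivalence therefore gives

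$$\Gamma'(u,v)=\Gamma(u,v)\exp\Big(-\tfrac12u^TD_ju-\tfrac12\big[e^TD_{j+1}e-\delta\sigma_j^2(e)\big]v^2\Big).\tag{16}$$

On the event $s(j)=s(j+1)=k$, we have $M=e^TF_k(X_j)$. This event has positive probability, and conditionally on it $X_j$ has a positive density. The same is true of the primed pair after rescaling by $c$, $a$ and $e^Ta$. Lemma 1 with $G=e^TF_k$ yields

$$e^TD_{j+1}e=\delta\,\sigma_j^2(e)\quad\text{for all unit }e\text{ and all }j<m.\tag{17}$$

Suppose $\delta>0$. Then $D_{m-1}=D_2\succ0$. Take $j=m-1$, and choose $e$ so that no $e^Tf_k$ with $k\in\mathcal K$ is countably valued. By (16) and (17),

$$(X'_j,M')\stackrel d=(X_j+\xi,M),$$

where $\xi\sim\mathcal N(0,D_j)$ is independent of $(X_j,M)$. The law on the right is absolutely continuous with respect to the product of Lebesgue measure and the law of $M$. The law on the left gives positive mass to the graph of $G'=e^TF'_k$ over $U_{G'}$. This contradicts the first observation. Hence $\delta=0$, and (17) gives $D_{m-1}=D_m=0$. In particular, $R(2)=R'(2)$.

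For the second assertion, put $W=f_{s(m)}(\theta_{s(m)}(m-1))$. Cancelling the common Gaussian factors from the characteristic function of the last two readings gives

$$\big(z(m-1)+b,\ W+b\big)\stackrel d=\big(z'(m-1),\ W'\big).\tag{18}$$

When $s'(m-1)=s'(m)$, the right side lies on the graph of some $f_l$. For each pair of distinct values of these two indices, $z'(m-1)$ contains a nondegenerate Gaussian term that is independent of $W'$ and of the rest of $z'(m-1)$. That part of the law is therefore absolutely continuous with respect to the product of Lebesgue measure and the law of $W'$. It gives no mass to

$$\{(x+b,\ f_k(x)+b):x\in U_{f_k}\}.$$

By (ii), the left side of (18) charges every part of this set that lies over a set of positive measure. So for a.e. $x\in U_{f_k}$, there is an $l$ with $f_l(x+b)=f_k(x)+b$. There are only countably many $l$, and (15) follows. ∎

## IV. EXAMPLES AND COUNTEREXAMPLES

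In this section, we examine the sharpness of the assumptions and apply the results to the models of [1].

### A. The number of readings

Let $f(x)=x$ and $\theta(1)\sim\mathcal N(0,V)$, with Gaussian noises and $V,R(j)\succ0$. For $c$ close to 1, set

$$\alpha'=c\alpha,\quad\beta'=\beta,\quad V'=V/c^2,\quad R'(1)=R(1),\quad R'(2)=R(2)-(c^2-1)\alpha^2Q(2).$$

Both configurations give $(y(1),y(2))$ the same Gaussian distribution. So two readings do not suffice when the noise distribution may vary. Considering $y(1)$ alone shows that one reading does not suffice, even with a known noise distribution.

### B. Gaussian process noise alone is not enough

We show that the tail condition cannot be deleted from class (b). The construction borrows the principle behind Widrow's quantization theorem [17].

Let $d=1$ and $\epsilon(t)\sim\mathcal N(0,1)$. Let $\nu$ have density proportional to $(\sin(x/4)/x)^4$. It has zero mean and finite variance, and its characteristic function vanishes outside $[-1,1]$. Let $f(x)$ be the quantile function of $\nu$ evaluated at the fractional part of $x$, with $f=0$ on the integers.

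Put $\mu=\nu*\mathcal N(0,1)$, with characteristic function $\varphi$. Since $\varphi(2\pi n)=0$ for all integers $n\ne0$, a variable with law $\mu$ has a uniform fractional part. Thus $\mu$ is stationary for (2), and we start the signal from it.

For $\alpha\in\{1,2\}$, take $\beta=0$ and let the $w(t)$ be i.i.d. copies of $(3-\alpha)Z$, where $Z\sim\mu$. For $n\ne0$ and every $u$,

$$\mathbb E\,e^{iuy(t)+2\pi in\theta(t)}=\varphi(\alpha u+2\pi n)\,\varphi((3-\alpha)u)=0,$$

because the second factor vanishes for $|u|>1$ and the first vanishes for $|u|\le1$. So $y(t)$ is independent of the fractional part of $\theta(t)$, and hence of all later readings.

For both gains, the readings are therefore i.i.d. with the law of $Z_1+2Z_2$, where $Z_1$ and $Z_2$ are independent copies of $Z$. No number of readings separates the two gains, although $f$ is non-constant and all variances are finite.

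### C. The covariance condition under switching

Let two scalar signals be random walks started at zero, and let the sensor follow one of them throughout, chosen by a fair coin. Give the reference signal process variance 1. Gain 1 with variance 4 for the other signal is equivalent to gain 2 with variance $1/4$ for it. Thus condition (iii) cannot be deleted from Assumption 3.

### D. The models used in [1]

The simulations in [1] use $f(x)=x+a\sin x$ with $a\ne0$. This function is Lipschitz and $\mathcal G_f=2\pi\mathbb Z$. With Gaussian process noise and any sub-Gaussian initial state, Proposition 1 identifies the gain under arbitrary zero mean observation noise. It identifies the offset modulo $2\pi\alpha$.

Knowledge of $\mathbb E\theta(0)$ alone need not remove this ambiguity. For $a=5$, the function $f$ has a zero $x_0\in(\pi,3\pi/2)$. There are distributions with mean $\pi$ on each of the sets $\{-x_0,x_0\}$ and $\{2\pi-x_0,2\pi+x_0\}$. They give $\theta(1)=\epsilon(1)$ and $\theta'(1)=2\pi+\epsilon(1)$, respectively, so the offsets $\beta$ and $\beta-2\pi\alpha$ produce identical readings. For nonlinear dynamics, the offset assertion of [1, Proposition 1] therefore needs more than the initial mean. The known Gaussian initial distribution of [1, Sec. III] is enough in this example.

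The temperature experiment in [1] uses a random walk, for which $\mathcal G_f=\mathbb R$. The gain is identifiable, but any information on the offset must come from prior knowledge.

The light experiment uses $f_k(x)=a_kx$ with nonzero $a_k$, not all equal to 1, and a common process variance. Condition (15) forces $a_l=a_k$ and $(a_k-1)b=0$, so $b=0$. By Proposition 2, both the gain and the offset are identifiable under Gaussian noise. No knowledge of the clusters, the switching probabilities, the initial states or the noise variance is needed.

## V. CONCLUSION

We have characterized when known signal dynamics identify a sensor's gain and offset if the observation noise and the initial state have unknown distributions. Within the Gaussian and sub-Gaussian classes of Assumption 2, constant dynamics are the only obstruction for the gain, and translation symmetries are the only further obstruction for the offset. For Gaussian noises and suitable reference signals, the gain also remains identifiable under unknown switching.

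These results concern distributions and do not provide estimation rates. We have not determined whether sub-Gaussian states alone suffice for every non-constant $f$, or whether Proposition 2 extends to non-Gaussian observation noise.
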